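# On the shortest confidence intervals in partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the partial linear model in which the regressor of interest depends on the nonparametric covariate through an unknown function. For Sobolev balls of all orders and in every dimension, we find the exact asymptotics of the shortest equal-tailed confidence interval of fixed length. At and below the smoothness threshold for root-$n$ estimation we obtain the leading constant. Above the threshold we obtain the second order term with its constant. This term has three regimes, and the Pinsker term of Golubev and Härdle is one of them. We also bound what any data-driven choice of smoothing can gain.

*Mathematics Subject Classification.* Primary 62G15; secondary 62G20, 62C20.

*Key words and phrases.* Confounding, exact minimax constant, second order efficiency, penalized least squares.

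## 1 Introduction

We seek a confidence interval for the scalar parameter $\theta$ in the partial linear model

$$Y_i=\theta Z_i+m(X_i)+\xi_i,\qquad Z_i=g(X_i)+\eta_i,\qquad i=1,\dots,n. \tag{1}$$

The $X_i$ are uniform on $[0,1]^d$, the errors $\xi_i,\eta_i$ are standard Gaussian, and all these variables are independent. The unknown functions $m$ and $g$ have smoothness $\beta$ and $\alpha$. We put $s=\alpha+\beta$.

Golubev and Härdle (1997, 2000) studied the case where $Z$ is unrelated to $X$. They showed that the second order term of the minimax quadratic risk for $\theta$ is given by Pinsker's (1980) risk for $m$. Thus the smoothing which is best for $m$ is best for $\theta$, and it can be chosen from the data. Dalalyan, Golubev and Tsybakov (2006) found a similar expansion in a shift model.

The usual reason for including $m$ in (1), however, is that $Z$ does depend on $X$. Rice (1986) showed that the smoothing bias may then dominate the standard error. Speckman (1988) and Robinson (1988) constructed root-$n$ consistent estimators, and Linton (1995) optimized the second order term within a family of kernel estimators. For averaged derivatives, Nishiyama and Robinson (2000) found that inference and estimation call for different bandwidths.

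For the closely related expected conditional covariance, Robins et al. (2008, 2009) obtained the minimax rate $n^{-1/2}+n^{-2s/(2s+d)}$ over Hölder classes, when the design density is sufficiently smooth. McClean et al. (2024) give a central limit theorem at rates slower than root-$n$. Escanciano and Terschuur (2026) study the variance cost of second order bias corrections. These works do not determine the best constant among all procedures.

Sharp constants are known in two neighbouring problems. Donoho (1994) and Armstrong and Kolesár (2018) treat linear functionals on convex sets. Their theory applies to (1) conditionally on the regressors, but it then makes no use of the smoothness of $g$. Ermakov (1990) and Comminges and Dalalyan (2013) find sharp separation constants for nonnegative quadratic functionals. The functional $\int mg$ which matters in (1) is indefinite, and for such functionals the latter paper gives rates.

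Our purpose is to solve the confounded problem with exact constants. The functions $\psi_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$, $k\in\mathbf Z^d$, form an orthonormal basis of $L_2[0,1]^d$. Put $a_k=2\pi|k|$ and

$$W(\beta,L)=\Big\{f=\sum_k f_k\psi_k:\ \sum_k a_k^{2\beta}f_k^2\le L,\ \|f\|_\infty\le B\Big\}.$$

The parameter set is $|\theta|\le A$, $m\in W(\beta,L)$, $g\in W(\alpha,M)$. The constants $\alpha,\beta,L,M,A,B$ are arbitrary positive numbers, and the last two do not enter the answers. The Fourier coefficients of $m$ and $g$ are denoted by $\nu_k$ and $\gamma_k$.

Fix $p\in(0,1/2)$ and let $z=\Phi^{-1}(1-p)$, where $\Phi$ is the standard normal distribution function. We call the interval $\hat\theta\pm\ell$ *honest* if

$$\mathbf P\{\hat\theta-\theta>\ell\}\le p,\qquad \mathbf P\{\hat\theta-\theta<-\ell\}\le p \tag{2}$$

on the whole parameter set, for the given $n$. This is the criterion of Huber (1968). It makes each endpoint a valid one-sided confidence bound. Let $\ell_n$ be the infimum of the numbers $\ell$ for which some estimator satisfies (2).

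Let $\kappa$ be the volume of the unit ball in $\mathbf R^d$ divided by $(2\pi)^d$. We prove that

$$\ell_n\sim\Big(1+\frac{2s}d\Big)(LM)^{\frac d{4s+2d}}\Big\{\frac{\kappa d^2z^2}{2(s+d)(2s+d)\,n^2}\Big\}^{\frac s{2s+d}},\qquad s<d/2, \tag{3}$$

$$\ell_n\sim\frac1{\sqrt n}\min_{x>0}\Big\{x\sqrt{LM}+z\Big(1+\frac\kappa{6x^2}\Big)^{1/2}\Big\},\qquad s=d/2, \tag{4}$$

$$\ell_n=\frac z{\sqrt n}\Big\{1+(1+o(1))\frac{D_n}{2n}\Big\},\qquad s>d/2. \tag{5}$$

Here $D_n$, the number of observations lost to the nuisance functions, is the value of an explicit convex-concave game. It is asymptotically the quantity of Golubev and Härdle when $\alpha>2\beta+d/2$. When $\alpha<2\beta+d/2$ it is larger by a power of $n$. For instance, if $\alpha=\beta$ its order is $n^{3d/(4\beta+2d)}$ instead of $n^{d/(2\beta+d)}$.

Known error variances $\sigma_\xi^2,\sigma_\eta^2$ are covered by rescaling: replace $L,M$ by $L/\sigma_\xi^2,M/\sigma_\eta^2$ and multiply $\ell_n$ by $\sigma_\xi/\sigma_\eta$. We do not treat an unknown design density or the exact constant of the quadratic risk.

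Section 2 states the lower bound and Section 3 constructs intervals which attain it. Section 4 gives the optimal smoothing in closed form and discusses its choice from the data. The proofs are in Section 5.

## 2 A lower bound

A *filter* is a finitely supported sequence $h_k\in[0,1]$. For $s\le d/2$ the relevant quantity is

$$\ell_n^*=\min_{\mu>0}\Big\{\mu\sqrt{LM}+\frac zn\Big(n+\sum_k[1-\mu a_k^s]_+^2\Big)^{1/2}\Big\}. \tag{6}$$

For $s>d/2$ define $D_n=\inf_hR(h)$, where

$$R(h)=\sup_{\nu,\gamma}\sum_k\Big\{h_k^2+n(1-h_k)^2\nu_k^2-n(1-h_k^2)\gamma_k^2+\frac{2n^{3/2}}z(1-h_k)|\nu_k\gamma_k|\Big\}. \tag{7}$$

The supremum is over $\sum a_k^{2\beta}\nu_k^2\le L$ and $\sum a_k^{2\alpha}\gamma_k^2\le M$.

**Theorem 1.** *If $s\le d/2$, then $\ell_n\ge(1+o(1))\ell_n^*$. If $s>d/2$, then*

$$\ell_n\ge\frac z{\sqrt n}\Big\{1+(1+o(1))\frac{D_n}{2n}\Big\}.$$

The first two terms in (7) are $n$ times the integrated squared error of Golubev and Härdle. The third is a gain, since the part of $g$ which survives smoothing is extra variation in $Z$. The last is the confounding bias, which enters a tail probability linearly.

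Lemma 3 below shows that $D_n$ has the order of

$$N_n=\operatorname{median}\big\{n^{d/(2\beta+d)},\ n^{3d/(2s+2d)},\ n^{2d/(2\beta+d)}\big\}. \tag{8}$$

To evaluate (6), let $w$ be continuous on $[0,\infty)$ and zero on $[1,\infty)$, and let $\omega>0$. Riemann summation gives

$$\sum_kw^2(\mu a_k^\omega)\sim\kappa\mu^{-d/\omega}\int_0^1w^2(t^{\omega/d})\,dt,\qquad\mu\to0. \tag{9}$$

For $w(t)=[1-t]_+$ and $\omega=s$ the integral is $2s^2/\{(s+d)(2s+d)\}$. Hence the minimizer in (6) has order $n^{-2s/(2s+d)}$, and $\ell_n^*$ is equivalent to the right-hand side of (3) or (4).

The proof of Theorem 1 combines Pinsker's Gaussian priors with correlated perturbations of the two nuisance functions, as in Robins et al. (2009). Our two priors on $(m,g)$ differ only in the sign of the correlation. Given the regressors, testing between them is then exactly a Gaussian shift problem, so one argument works on both sides of the threshold.

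**Remark 1.** For $s>d/2$, take $\ell=z/\sqrt n$ in that proof. It follows that, for every estimator, the maximal Kolmogorov distance between the law of $\sqrt n(\hat\theta-\theta)$ and $\mathcal N(0,1)$ is at least of order $D_n/n$. Thus for $\alpha=\beta$ the classical accuracy $n^{-1/2}$ requires $\beta\ge d$, although efficiency requires only $\beta>d/4$.

## 3 An upper bound

Throughout, $c$ and $C$ denote positive constants which do not depend on $n,\theta,m,g$. For $s>d/2$ we use penalized least squares, as Golubev and Härdle did:

$$\hat\theta_h=\arg\min_\theta\min_\nu\Big\{\sum_{i=1}^n\Big(Y_i-\theta Z_i-\sum_{h_k>0}\nu_k\psi_k(X_i)\Big)^2+n\sum_{h_k>0}(h_k^{-1}-1)\nu_k^2\Big\}.$$

Its tail probabilities are governed by

$$q_1=1-\frac1n\sum h_k+\sum(1-h_k)\gamma_k^2,\qquad q_2=\sqrt n\sum(1-h_k)\nu_k\gamma_k,$$

$$q_3=1-\frac1n\sum(2h_k-h_k^2)+\sum(1-h_k)^2\gamma_k^2,\qquad q_4=\sum(1-h_k)^2\nu_k^2.$$

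**Theorem 2.** *Let $s>d/2$ and $n^{d/(2s)+c}\le N\le n^{1-c}$. Suppose that*

$$h_k=1\ \text{ for }a_k\le N^{1/d}/\log n,\qquad h_k=0\ \text{ for }a_k>CN^{1/d}, \tag{10}$$

*and that $q_4\le CN/n$ on $W(\beta,L)$. Then, uniformly on the parameter set and for bounded $t$,*

$$\mathbf P\{\pm\sqrt n(\hat\theta_h-\theta)>t\}=\Phi\Big(\frac{\pm q_2-tq_1}{\sqrt{q_3+q_4}}\Big)+o\Big(\frac Nn\Big). \tag{11}$$

*If also $R(h)=O(N)$, there is an honest interval with center $\hat\theta_h$ and half-length*

$$\frac z{\sqrt n}\Big\{1+\frac{R(h)+o(N)}{2n}\Big\}.$$

*In particular, (5) holds.*

For $s\le d/2$ the number of relevant frequencies is at least of order $n$. We then use a second order estimator of the type introduced by Robins et al. (2008), with a tapered kernel. Such tapers were used for quadratic functionals by Donoho and Nussbaum (1990), Ermakov (1990) and Butucea and Meziani (2011).

Set aside $T=\lceil\log n\rceil$ observations and let $J=\lfloor T^{1/(2d)}\rfloor$. From them compute the empirical Fourier series of $g$ and of $f=\theta g+m$ over $|k|_\infty\le J$. Project both series in $L_2$ onto the convex set of trigonometric polynomials of that degree which are bounded by $(1+A)B$. Call the results $\hat g$ and $\hat f$.

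Let $Z'$ and $Y'$ be the vectors of the remaining values $Z_i-\hat g(X_i)$ and $Y_i-\hat f(X_i)$. With $\mu$ the minimizer in (6), put $h_k=1$ for $|k|_\infty\le J$ and $h_k=[1-\mu a_k^s]_+$ otherwise. Define

$$K(x)=\sum_kh_k\cos(2\pi k\cdot x),\qquad\Gamma_{ii}=1,\qquad\Gamma_{ij}=-\frac{K(X_i-X_j)}{n-T-1}\quad(i\ne j),$$

$$\tilde\theta=\frac{Z'^{\top}\Gamma Y'}{Z'^{\top}\Gamma Z'}.$$

**Theorem 3.** *Let $s\le d/2$. There is an honest interval with center $\tilde\theta$ and half-length $(1+o(1))\ell_n^*$. In particular, (3) and (4) hold.*

**Remark 2.** The interval of Theorem 3 remains honest, with the same asymptotic length, for all independent errors with mean zero, unit variance and fourth moments below a fixed bound. This is proved at the end of Section 5.4.

**Remark 3.** If only the total coverage $1-p$ is prescribed, the shortest fixed half-length lies between $\ell_n(p)$ and $\ell_n(p/2)$. For $s<d/2$ and coverage $0.95$, formula (3) therefore determines it asymptotically within the factor $1.092$.

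## 4 The choice of smoothing

For $s>d/2$, outside two lines in the $(\alpha,\beta)$ plane, the game (7) can be solved asymptotically in closed form. On these lines (5) still holds.

| Case | Range | $w(t)$ | $\omega$ | $P_n$ |
|---|---|---|---|---|
| I | $\alpha>2\beta+d/2$ | $[1-\sqrt t]_+$ | $2\beta$ | $nL$ |
| II | $\alpha<2\beta+d/2$ and $\beta<2\alpha+d/2$ | $[1-t]_+$ | $\alpha+\beta$ | $2n^{3/2}\sqrt{LM}/z$ |
| III | $\beta>2\alpha+d/2$ | $[1-t]_+/(1+t)$ | $2\beta$ | $n^2L/z^2$ |

**Theorem 4.** *Let $s>d/2$. In each of the three cases,*

$$D_n\sim\min_{\mu>0}\Big\{\sum_kw^2(\mu a_k^\omega)+\mu P_n\Big\}\sim\Big(1+\frac\omega d\Big)P_n^{\frac d{\omega+d}}\Big\{\frac{\kappa d}\omega\int_0^1w^2(t^{\omega/d})\,dt\Big\}^{\frac\omega{\omega+d}}. \tag{12}$$

*Let $\mu$ be the minimizer. Put $h_k=1$ for $a_k\le N_n^{1/d}/\log n$ and $h_k=w(\mu a_k^\omega)$ otherwise. Then the interval of Theorem 2 attains (5).*

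In case I we recover Pinsker's filter and, for $d=1$, the constant of Golubev and Härdle. In case II the filter has Pinsker's form, but its order is $\alpha+\beta$ and its bandwidth depends on the confidence level. In case III the smoothness of $g$ plays no role, and the filter is the positive part of twice a spline filter minus one.

**Remark 4.** Suppose that $d/2<\alpha<2\beta+d/2$, and that the filter of case I is used because it is optimal for estimating $m$. By (11) the estimator is first order efficient. Now let $m$ and $g$ be the largest permitted multiples of the first basis function with $h_k=0$. Then (11) shows a loss of order $n^{3/2-s/(2\beta+d)}$ observations, which exceeds $D_n$ by a power of $n$.

One might hope to avoid the loss $D_n$ by a data-driven rule when there is in fact no confounding. Such a rule gives an interval of random length, so we state the result for the associated test.

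The test based on our interval has level $p$ for $\theta=0$. For every $m$ and $g$ it has power at least $1-p$ at

$$\theta_n(b)=\frac{2z}{\sqrt n}\Big(1+\frac{bD_n}{2n}\Big)$$

when $b>1$ and $n$ is large. A statistician who knew that $m=g=0$ could achieve this for every $b>0$.

**Theorem 5.** *Let $\alpha=\beta>d/4$, $L=M$ and $0<b<1/2$. For large $n$, every test of $\theta=0$ which has level at most $p$ over the nuisance classes has power less than $1-p$ at $\theta=\theta_n(b)$, $m=g=0$.*

Thus at least half of the minimax loss is incurred even when both nuisance functions vanish. For unequal classes with $\max(\alpha,\beta)>d/4$, the theorem applies to their common subclass $W(\max(\alpha,\beta),\min(L,M))$.

## 5 Proofs of the theorems

### 5.1 Auxiliary results

Let $n^c\le N\le n^{2-c}$, and let $S$ be a set of indices with $a_k\le CN^{1/d}$, so that $\#S=O(N)$. Put

$$\Psi=\big(n^{-1/2}\psi_k(X_i)\big)_{i\le n,\,k\in S},\qquad G=\Psi^\top\Psi.$$

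For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For a function $f$, $\|f\|$ is the $L_2$ norm and $\mathbf f$ is the vector of the values $f(X_i)$.

**Lemma 1.** *The event $\mathcal E=\{\|G-I\|\le(\sqrt{N/n}+N/n)\log^2n\}$ has probability $1-o(n^{-1})$.*

*Proof.* We use the matrix Bernstein inequality (Tropp 2012). For independent centered symmetric $j\times j$ matrices $A_i$ with $\|A_i\|\le b$ and $\|\sum\mathbf EA_i^2\|\le\sigma^2$, it states that

$$\mathbf P\Big\{\Big\|\sum A_i\Big\|\ge t\Big\}\le2j\exp\{-t^2/(2\sigma^2+2bt/3)\}.$$

The matrix $G$ is an average of $n$ independent nonnegative matrices with mean $I$ and norm at most $2\#S$. Hence the inequality applies to $G-I$ with $b,\sigma^2=O(N/n)$. $\square$

**Lemma 2.** *Let $u_k,v_k\ge0$ vanish outside $S\setminus\{0\}$ and satisfy*

$$\sum a_k^{2\alpha}u_k\le(1-c)nM,\quad\sum a_k^{2\beta}v_k\le(1-c)nL,\quad\max_k(a_k^{2\alpha}u_k+a_k^{2\beta}v_k)\le\frac{Cn}N. \tag{13}$$

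*If the $\zeta_k$ are independent standard Gaussian variables, then*

$$g_\zeta=\sum(u_k/n)^{1/2}\zeta_k\psi_k\in W(\alpha,M),\qquad m_\zeta=\sum(v_k/n)^{1/2}\zeta_k\psi_k\in W(\beta,L)$$

*with probability $1-o(n^{-1})$.*

*Proof.* The Sobolev sum of $g_\zeta$ is a weighted sum of the $\zeta_k^2$, with mean at most $(1-c)M$ and weights $O(1/N)$. By Bernstein's inequality it exceeds $M$ with probability at most $e^{-cN}$.

The variance of $g_\zeta(x)$ is at most $CN^{-1}\sum_{S\setminus\{0\}}a_k^{-2\alpha}=O(n^{-c})$. A trigonometric polynomial of degree $O(N^{1/d})$ is bounded by twice its maximum modulus on a suitable grid of $O(N)$ points. The union bound therefore controls $\|g_\zeta\|_\infty$. The same argument applies to $m_\zeta$. $\square$

Now write $\delta=z/\sqrt n$, $u_k=n\gamma_k^2$, $v_k=n\nu_k^2$ and $x=\sqrt{uv}/\delta$. The summand in (7) becomes

$$r(h,u,v)=1-2(1-h)(1+u-x)+(1-h)^2(1+u+v).$$

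It is convex in $h\in[0,1]$ and concave in $(u,v)$. Its minimum over $h$ is the concave function

$$r_*(u,v)=1-\frac{[1+u-x]_+^2}{1+u+v},$$

which satisfies $r_*(0,0)=0$ and

$$1\ge r_*(u,v)\ge1-\frac{(1+u-x)^2}{1+u}\ge2x-x^2-u. \tag{14}$$

Call $(u,v)$ *feasible* if $\sum a_k^{2\alpha}u_k\le nM$ and $\sum a_k^{2\beta}v_k\le nL$. Every feasible pair gives $D_n\ge\sum r_*(u_k,v_k)$.

**Lemma 3.** *Let $s>d/2$ and $N=N_n$. Then $D_n\asymp N$. For each $\varepsilon>0$ and large $n$, the following exist, with constants depending on $\varepsilon$:*

*(a) a filter satisfying (10), with $R(h)\le D_n+\varepsilon N$;*

*(b) a pair $(u,v)$ satisfying the assumptions of Lemma 2, with $u_k+v_k\le C$, $x_k\le1+u_k$ and $\sum r_*(u_k,v_k)\ge D_n-\varepsilon N$.*

*Proof.* Put $\bar u=nN^{-1-2\alpha/d}$ and $\bar v=nN^{-1-2\beta/d}$. Definition (8) gives

$$\max\{\bar v,\ n\bar v\min(\bar u,1)\}=1. \tag{15}$$

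On the $\lfloor N\rfloor$ lowest nonzero frequencies take $v_k=c\bar v$, with $c$ small. Take $u_k=0$ if $\bar v=1$, and $u_k=c^2\min(\bar u,1)$ otherwise. This pair is feasible. In the first case $r_*=c/(1+c)$. In the second case $x_k=c^{3/2}/z$, and (14) bounds $r_*$ away from zero. Hence $D_n\ge cN$.

Next, $r(0,u,v)=v-u+2x$ is bounded both by $(1+\delta^{-2})v$ and by $v+2x$. By (15) and the Cauchy–Schwarz inequality, every feasible pair satisfies

$$\sum_{a_k>bN^{1/d}}r(0,u_k,v_k)\le Cb^{-\beta}N,\qquad b\ge1. \tag{16}$$

Since $r(1,u,v)=1$, the indicator of $\{a_k\le N^{1/d}\}$ shows that $D_n\le CN$.

Restrict the game to the band $b^{-1}\le a_kN^{-1/d}\le b$. Both strategy sets are now compact and convex. By the minimax theorem the value $D'$ of the restricted game equals the maximum of $\sum r_*$ over feasible pairs on the band. In particular $D'\le D_n$.

Extend an optimal filter by $1$ below the band and by $0$ above it. By (16),

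$$D_n\le R(h)\le D'+C(b^{-d}+b^{-\beta})N.$$

For large $b$ this proves (a).

For (b), start from a maximizing pair on the band and make three changes.

1. Set $u_k=v_k=0$ wherever $r_*<0$ or $a_k^{2\alpha}u_k+a_k^{2\beta}v_k>bn/N$. There are at most $(L+M)N/b$ indices of the second kind, and each contributes at most one.
2. Wherever $x_k>1+u_k$, decrease $v_k$ until equality holds. This leaves $r_*=1$.
3. Multiply the pair by $1-1/b$. This preserves $x_k\le1+u_k$, and by concavity it keeps at least the fraction $1-1/b$ of each $r_*$.

Now (13) holds, and the total loss relative to $D_n$ is at most $\varepsilon N$ for large $b$.

It remains to check boundedness. We have $v_k\le C\bar v\le C$ and $u_k\le C\bar u$. If $\bar u>1$, then $n\bar v\le1$ by (15), so $x_k\le C\sqrt{u_k}$. The inequality $r_*\ge0$ gives $1+u_k-x_k\le(1+u_k+v_k)^{1/2}$, which bounds $u_k$ in this case too. $\square$

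### 5.2 Proof of Theorem 1

Let $(u,v)$ satisfy the assumptions of Lemma 2, and let $0<\ell\le A$. Consider the two hypotheses

$$\theta=\pm\ell,\qquad g=g_\zeta,\qquad m=\mp m_\zeta.$$

With $U=\operatorname{diag}(u_k)$ and $V=\operatorname{diag}(v_k)$, put

$$\Sigma=I+\Psi U\Psi^\top,\qquad F=\ell\Sigma-\Psi(UV)^{1/2}\Psi^\top,$$

$$\Omega=I+\Psi V^{1/2}(I+U^{1/2}GU^{1/2})^{-1}V^{1/2}\Psi^\top.$$

Under both hypotheses the law of $Z$ given $X$ is $\mathcal N(0,\Sigma)$. Gaussian conditioning shows that the law of $Y$ given $(X,Z)$ is $\mathcal N(\pm F\Sigma^{-1}Z,\Omega)$.

The smallest average of the two conditional error probabilities is therefore $\Phi(-\|\Omega^{-1/2}F\Sigma^{-1}Z\|)$. The function $y\mapsto\Phi(-\sqrt y)$ is convex. Hence the average error of any test is at least

$$\mathbf E\,\Phi(-\Delta),\qquad\Delta^2=\operatorname{tr}(\Omega^{-1}F\Sigma^{-1}F). \tag{17}$$

Suppose that an honest interval has half-length less than $\ell$. By Lemma 2, the sign of its center is a test with average error at most $p+o(n^{-1})$. So $\ell_n\ge\ell$ for large $n$ whenever (17) exceeds $p+1/n$.

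*The case $s>d/2$.* Take $N=N_n$, the pair from Lemma 3(b), and $\ell^2=z^2/(n-D_n+2\varepsilon N)$. Since $N\le n^{1-c}$, we have $\ell/\delta\to1$, and $\|G-I\|=o(1)$ on $\mathcal E$.

On $\mathcal E$ write $\Psi=OG^{1/2}$ with $O^\top O=I$. On the orthogonal complement of the range of $O$, the matrices $\Sigma$, $\Omega$ and $F/\ell$ equal the identity. On the range, use the columns of $O$ as a basis. As $u_k,v_k,x_k$ are bounded, the three matrices differ there by $o(1)$ in norm from the diagonal matrices with entries

$$1+u_k,\qquad1+\frac{v_k}{1+u_k},\qquad1+u_k-x_k.$$

Consequently, on $\mathcal E$,

$$\Delta^2=\ell^2\Big\{n-\sum r_*(u_k,v_k)+o(N)\Big\}\le z^2\Big(1-\frac{\varepsilon N}{2n}\Big).$$

Thus (17) is at least $p+cN/n$. Since $\varepsilon$ is arbitrary and $D_n\asymp N$, the assertion follows.

*The case $s\le d/2$.* Put $N=n^{2d/(2s+d)}$. Let $\mu$ minimize (6), and set

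$$h_k=[1-\mu a_k^s]_+,\qquad\lambda=z\Big(n+\sum h_k^2\Big)^{-1/2}.$$

Then $\mu\asymp\ell_n^*\asymp N^{-s/d}$ and $\lambda\asymp N^{-1/2}$. Differentiating (6) and substituting back gives

$$\lambda\sum a_k^sh_k=n\sqrt{LM},\qquad\ell_n^*=\lambda\Big(1+\frac1n\sum h_k\Big). \tag{18}$$

Put $t_0=0$ and $t_k=(1-\varepsilon)\lambda h_k$ for $k\ne0$. Let

$$\ell=(1-\varepsilon)\lambda+\frac1n\sum t_k=(1-\varepsilon+o(1))\ell_n^*.$$

On the support of $t$ define

$$u_k=t_k\sqrt{M/L}\,a_k^{\beta-\alpha},\qquad v_k=(t_k+\ell u_k)^2/u_k.$$

There $\ell u_k/t_k=O(N^{-\alpha/d})$, so $a_k^{2\beta}v_k=(1+o(1))(L/M)a_k^{2\alpha}u_k$ uniformly in $k$. By (18), $\sum a_k^{2\alpha}u_k=(1-\varepsilon)nM$. Each term of this sum is $O(\lambda/\mu)=O(n/N)$. Hence (13) holds.

By construction $F=\ell I-\Psi\operatorname{diag}(t_k)\Psi^\top$. Since $t_k=t_{-k}$, we have $\sum t_k\psi_k^2\equiv\sum t_k$. Using $\Sigma,\Omega\ge I$ and separating the diagonal entries, we obtain

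$$\mathbf E\Delta^2\le\mathbf E\|F\|_F^2\le n\Big(\ell-\frac1n\sum t_k\Big)^2+\sum t_k^2\le(1-\varepsilon)^2z^2.$$

By convexity again, (17) is at least $\Phi(-(1-\varepsilon)z)>p$. Letting $\varepsilon\to0$ completes the proof. $\square$

### 5.3 Proof of Theorem 2

Let $S$ be the support of $h$ and $H=\operatorname{diag}(h_k)_{k\in S}$. We work on $\mathcal E$ and put

$$\Lambda=(G+H^{-1}-I)^{-1},\qquad\Gamma=I-\Psi\Lambda\Psi^\top.$$

Then $0\le\Gamma\le I$, $\|\Lambda\|\le2$ and $\Lambda-H=H(I-G)\Lambda$. In particular,

$$\operatorname{tr}\Gamma=n-\sum h_k+o(N),\qquad\operatorname{tr}\Gamma^2=n-\sum(2h_k-h_k^2)+o(N). \tag{19}$$

The estimator is $Z^\top\Gamma Y/Z^\top\Gamma Z$. Define

$$Q_1=Z^\top\Gamma Z,\qquad Q_2=Z^\top\Gamma\mathbf m,\qquad Q_3=\|\Gamma Z\|^2.$$

Whenever $Q_1>0$, which here holds almost surely,

$$\mathbf P\{\pm(\hat\theta_h-\theta)>\ell\mid X,Z\}=\Phi\Big(\frac{\pm Q_2-\ell Q_1}{\sqrt{Q_3}}\Big). \tag{20}$$

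*Step 1: two identities.* For $f\in\{m,g\}$ put

$$f^\circ=\sum(1-h_k)f_k\psi_k,\qquad\bar f=\sqrt n\,(f_k)_{k\in S},\qquad e_f=\Psi^\top\mathbf f^\circ-(I-H)\bar f.$$

The vector $e_f$ is centered and $\mathbf E\|e_f\|^2\le CN\|f^\circ\|^2$. From $\mathbf f=\mathbf f^\circ+\Psi H\bar f$ we get $\Psi^\top\mathbf f=\Lambda^{-1}H\bar f+e_f$. Therefore

$$\Gamma\mathbf f=\mathbf f^\circ-\Psi\Lambda e_f,\qquad\mathbf g^\top\Gamma\mathbf f=\mathbf g^{\circ\top}\mathbf f^\circ+\bar g^\top H(I-H)\bar f-e_g^\top\Lambda e_f. \tag{21}$$

Write $\lesssim$ for an inequality up to a constant times a power of $\log n$. By (10),

$$\|g^\circ\|^2\lesssim N^{-2\alpha/d},\qquad\|g^\circ\|_\infty^2\lesssim N^{1-2\alpha/d}. \tag{22}$$

For $\alpha>d/2$ the second bound follows from the Cauchy–Schwarz inequality for the Fourier tail. For $\alpha\le d/2$ apply that inequality to $\|g^\circ\|_\infty\le B+\sqrt2\sum_S|\gamma_k|$. The same bounds hold for $m$, with $\beta$ in place of $\alpha$.

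*Step 2: expansion of the quadratic forms.* Call a random variable *negligible* if on $\mathcal E$ it is the sum of a centered variable with variance $o(N/n)$ and a variable with mean absolute value $o(N/n)$. We claim that, up to negligible terms,

$$Q_1/n=q_1,\qquad Q_3/n=q_3,\qquad Q_2/\sqrt n=q_2+\tau,\qquad\text{where }\tau=n^{-1/2}\eta^\top\mathbf m^\circ. \tag{23}$$

Given $X$, the variances of $Q_1$ and $Q_3$ are $O(n)$. Their conditional means are $\operatorname{tr}\Gamma+\mathbf g^\top\Gamma\mathbf g$ and $\operatorname{tr}\Gamma^2+\|\Gamma\mathbf g\|^2$. By (22),

$$\operatorname{Var}\|\mathbf g^\circ\|^2\le n\|g^\circ\|_\infty^2\|g^\circ\|^2=o(nN),\qquad\mathbf E\|e_g\|^2=o(N).$$

Together with (19) and (21), this proves the claim for $Q_1$.

For $Q_3$, identity (21) gives

$$\|\Gamma\mathbf g\|^2=\|\mathbf g^\circ\|^2-2\bar g^\top(I-H)He_g-2\bar g^\top(I-H)(\Lambda-H)e_g+O(\|e_g\|^2).$$

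The second term on the right is a sum of independent centered variables, with variance at most $4n\|g^\circ\|_\infty^2\|g^\circ\|^2=o(nN)$. On $\mathcal E$, the mean absolute value of the third term is

$$\lesssim\sqrt n\,\|g^\circ\|\cdot\sqrt{N/n}\cdot\sqrt N\,\|g^\circ\|,$$

which is $o(N)$ by (22). This proves the claim for $Q_3$.

For $Q_2$, identity (21) leaves three remainders in $Q_2/\sqrt n-q_2-\tau$:

- The term $n^{-1/2}\eta^\top\Psi\Lambda e_m\mathbf 1_{\mathcal E}$ is centered, with variance at most $CN\|m^\circ\|^2/n$.
- The centered version of $n^{-1/2}\mathbf g^{\circ\top}\mathbf m^\circ$ has variance $\lesssim N^{1-2s/d}$.
- The term $n^{-1/2}e_g^\top\Lambda e_m\mathbf 1_{\mathcal E}$ has mean absolute value $\lesssim n^{-1/2}N^{1-s/d}$.

All three are negligible, because $\|m^\circ\|\to0$ and $N^{-2s/d}\le n^{-1-c}$. This proves (23).

We also have $\mathbf E\tau=0$, $\mathbf E\tau^2=q_4$ and

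$$\mathbf E\tau^4\le3q_4^2+3q_4\|m^\circ\|_\infty^2/n=O(N^2/n^2).$$

*Step 3: the tail probabilities.* Let $\varphi(x,y)=\Phi(x/\sqrt y)$. Since $q_3\to1$, we have $Q_3/n\in[1/2,2]$ except with probability $o(N/n)$. We may therefore modify $\varphi$ outside the strip $1/2\le y\le2$ so that it and its derivatives up to order three are bounded on $\mathbf R^2$.

Insert (23) in (20), with $\ell=t/\sqrt n$. The parts with small mean absolute value contribute $o(N/n)$. Let $\rho$ be the vector of the remaining centered parts, and let $x_0=\pm q_2-tq_1$. Taylor's formula gives

$$\mathbf E\varphi\big((x_0\pm\tau,q_3)+\rho\big)=\varphi(x_0,q_3)+\tfrac12\varphi_{xx}(x_0,q_3)q_4+O\big(\mathbf E|\tau|^3+\mathbf E|\tau||\rho|+\mathbf E|\rho|^2\big).$$

The remainder is $o(N/n)$. Since $\varphi_y=\varphi_{xx}/2$, the first two terms equal $\varphi(x_0,q_3+q_4)+O(q_4^2)$. This proves (11).

*Step 4: coverage.* By $\sqrt y\le(1+y)/2$ and definition (7),

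$$tq_1-|q_2|-z\sqrt{q_3+q_4}\ge(t-z)q_1-\frac z2\Big(1+q_3+q_4-2q_1+\frac{2|q_2|}z\Big)\ge(t-z)q_1-\frac{zR(h)}{2n}.$$

Take $t=z\{1+(R(h)+\varepsilon N)/(2n)\}$. As $q_1\to1$ and $R(h)=O(N)$, the right-hand side is at least $z\varepsilon N/(3n)$ for large $n$. By (11), both tail probabilities are then below $p$. This holds for each $\varepsilon>0$, hence also for some sequence $\varepsilon\to0$.

Finally, for $s>d/2$ the exponent of $N_n$ in (8) lies strictly between $d/(2s)$ and $1$. Setting $\gamma=0$ in (7) shows that $nq_4\le R(h)$. So the result applies to the filter of Lemma 3(a), and Theorem 1 gives (5). $\square$

### 5.4 Proof of Theorem 3

Put $N=n^{2d/(2s+d)}$. Then $n\le N\le n^{2-c}$, $\|K\|^2=\sum h_k^2\asymp N$ and $\|K\|_\infty=O(N)$.

The Fejér means of $g$ and $f$ belong to the convex set used for the preliminary estimates. They converge in $L_2$, uniformly on the parameter set. The empirical Fourier series have integrated variance $O(J^d/T)=o(1)$, and projection onto a convex set does not increase distances. Hence $\mathbf E\|\hat g-g\|^2+\mathbf E\|\hat f-f\|^2\to0$ uniformly.

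Condition on the preliminary sample. The data $(Y',Z')$ follow (1) with nuisance functions

$$g'=g-\hat g,\qquad m'=f-\hat f-\theta g'.$$

These are uniformly bounded, and $\varepsilon_n=\|m'\|^2+\|g'\|^2\to0$ in probability. Their Fourier coefficients agree with those of $g$ and $m$ wherever $h_k<1$. Thus

$$b_n:=\sum(1-h_k)m_k'g_k'=\sum(1-h_k)\nu_k\gamma_k,\qquad|b_n|\le\mu\sum a_k^s|\nu_k\gamma_k|\le\mu\sqrt{LM}.$$

We now drop the primes. We also write $n$ for $n-T$, which changes the quantities below by factors $1+o(1)$.

Let $\phi\in\{m,g\}$, and let $*$ denote periodic convolution. Conditioning on $X_i$ in the $i$-th coordinate gives

$$\mathbf E\|\Gamma\boldsymbol\phi\|^2\le n\|\phi-K*\phi\|^2+2\|K\|^2\|\phi\|^2\le CN\varepsilon_n.$$

The statistic $\mathbf g^\top\Gamma\boldsymbol\phi$ has mean $n\sum(1-h_k)g_k\phi_k$. By the Hoeffding decomposition its variance is at most

$$Cn\big(\|g\phi\|^2+\|g(K*\phi)\|^2+\|\phi(K*g)\|^2\big)+C\,\mathbf EK^2(X_1-X_2)g^2(X_1)\phi^2(X_2)\le CN\varepsilon_n.$$

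The variables $K^2(X_i-X_j)$, $i<j$, are pairwise independent. Hence $\|\Gamma\|_F^2$ has mean $n+n\|K\|^2/(n-1)$ and variance $O(N^3/n^2)=o(N^2)$. Moreover, with $\Psi$ and $H$ formed on the support of $h$,

$$\Gamma=\Big(1+\frac{K(0)}{n-1}\Big)I-\frac n{n-1}\Psi H\Psi^\top.$$

Lemma 1 therefore gives $\|\Gamma\|=O_P(Nn^{-1}\log^2n)=o_P(\sqrt N)$.

Given $X$, the form $\eta^\top\Gamma\eta$ has mean $n$ and variance at most $C\|\Gamma\|_F^2=o_P(n^2)$. The form $\|\Gamma\eta\|^2$ has mean $\|\Gamma\|_F^2$ and variance at most $C\|\Gamma\|^2\|\Gamma\|_F^2=o_P(N^2)$.

Define $Q_1,Q_2,Q_3$ as in Section 5.3, with the present $\Gamma$. The bounds above show that, uniformly on the parameter set,

$$Q_1=n(1+o_P(1)),\qquad Q_2=nb_n+o_P(\sqrt N),\qquad Q_3=(1+o_P(1))\Big(n+\sum h_k^2\Big).$$

Apply (20) to $\tilde\theta$ with $\ell=(1+\varepsilon)\ell_n^*$. The weights with $|k|_\infty\le J$ contribute $o(N)$ to $\sum h_k^2$, and $n\ell_n^*\asymp\sqrt N$. So by (6) both tail probabilities are at most $\Phi(-(1+\varepsilon)z)+o(1)$, which is less than $p$ for large $n$. Letting $\varepsilon\to0$ slowly proves the theorem.

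For Remark 2, note that the variance bounds used only fourth moments. In addition,

$$\mathbf E\Big\{\sum_i(\Gamma\eta)_i^4\ \Big|\ X\Big\}\le C\|\Gamma\|^2\|\Gamma\|_F^2,$$

so $\max_i|(\Gamma Z)_i|=o_P(\sqrt{Q_3})$. By the Berry–Esseen inequality, (20) then holds with error $o_P(1)$, which suffices. $\square$

### 5.5 Proof of Theorem 4

Write $N=N_n$, and denote the minimum in (12) by $\bar D$. Its asymptotics follow from (9), which also gives $\mu^{-d/\omega}\asymp\bar D\asymp N$. Put $t_k=\mu a_k^\omega$.

*Upper bound.* The frequencies with $a_k\le N^{1/d}/\log n$ contribute $o(N)$ to (7). For the others we argue as follows.

In case I, $(1-h_k)^2\le t_k$, so $\sum(1-h_k)^2v_k\le\mu P_n$. The bias term is at most $Cn^{3/2}N^{-s/d}\log^sn=o(N)$.

In case II, $1-h_k\le t_k$, so $2\sum(1-h_k)x_k\le\mu P_n$ by the Cauchy–Schwarz inequality. Also $\sum(1-h_k)^2v_k\le nLN^{-2\beta/d}\log^{2\beta}n=o(N)$.

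In case III, maximization over $u_k$ gives

$$2(1-h_k)x_k-(1-h_k^2)u_k\le\frac{1-h_k}{1+h_k}\,\frac{v_k}{\delta^2}\le\frac{t_kv_k}{\delta^2}.$$

These terms sum to at most $\mu P_n$. Also $\sum(1-h_k)^2v_k\le2\mu nL=o(N)$.

Thus $D_n\le R(h)\le\bar D+o(N)$ in all three cases.

*Lower bound.* For $k\ne0$ put $w_k=w(t_k)$ and $y_k=-(w^2)'(t_k)$. Stationarity of $\mu$ gives

$$\sum_{k\ne0}a_k^\omega y_k=P_n,\qquad\bar D=1+\sum_{k\ne0}(w_k^2+t_ky_k). \tag{24}$$

We define a feasible pair, supported on $\{0<t_k<1\}$, in each case.

In case I take $u_k=0$ and $v_k=y_k=t_k^{-1/2}-1$. The pair is feasible by (24), and $r_*=w_k=w_k^2+t_ky_k$.

In case II take

$$u_k=\delta w_k\sqrt{M/L}\,a_k^{\beta-\alpha},\qquad v_k=\delta w_k\sqrt{L/M}\,a_k^{\alpha-\beta}.$$

Here $y_k=2w_k$, so the pair is feasible by (24), and $x_k=w_k$. By (14),

$$r_*\ge2w_k-w_k^2-u_k=w_k^2+t_ky_k-u_k.$$

The condition $\beta<2\alpha+d/2$ gives $\max_ku_k\to0$.

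In case III take $u_k=w_k$ and $v_k=\delta^2y_k$, where $y_k=4(1-t_k)/(1+t_k)^3$. The constraint on $v$ holds by (24). The constraint on $u$ holds because $\beta>2\alpha+d/2$ gives $N^{1+2\alpha/d}=o(n)$. We have $1+u_k=2/(1+t_k)$ and $1+u_k-x_k=4t_k/(1+t_k)^2$. By (14),

$$r_*\ge1-\frac{8t_k^2}{(1+t_k)^3}=w_k^2+t_ky_k.$$

In each case (24) yields $D_n\ge\bar D-o(N)$. Theorem 2 completes the proof. $\square$

### 5.6 Proof of Theorem 5

We need a standard refinement of the normal approximation.

**Lemma 4.** *Let $|\lambda_j|\le Cn^{-1/2}$ for $j\le2n$, and let $\sum\lambda_j^2\ge c$. If the $\zeta_j$ are independent standard Gaussian variables, the Kolmogorov distance between the law of $\sum\lambda_j(\zeta_j^2-1)$ and $\mathcal N(0,2\sum\lambda_j^2)$ is $O(|\sum\lambda_j^3|+n^{-1})$.*

*Proof.* The logarithms of the two characteristic functions differ by $O(|t|^3|\sum\lambda_j^3|+t^4/n)$ for all real $t$. At least $cn$ of the $|\lambda_j|$ exceed $cn^{-1/2}$. Hence both functions are bounded in modulus by $(1+ct^2/n)^{-cn}$. Their difference is at most the product of these two bounds. Divide by $|t|$, integrate, and use Fourier inversion. $\square$

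We are in case II. Let $N=N_n$, let $w_k$ be as in Section 5.5, and put $u_k=v_k=(1-\varepsilon)\delta w_k$ for $k\ne0$. By (24) this pair satisfies (13), and $\sum(2w_k-w_k^2)\sim D_n$.

Let $\mathbf P_0$ be the mixture with zero slope and $m=g=g_\zeta$. Let $\mathbf P_1$ have slope $\theta=\theta_n(b)$ and $m=g=0$.

Fix a design in $\mathcal E$, and express $Z$ and $Y$ in an eigenbasis of $\Psi U\Psi^\top$. Denote the eigenvalues by $u_j'$. The nonzero ones are the eigenvalues of $U^{1/2}GU^{1/2}$, so after ordering they equal the positive $u_k$ up to factors $1+o(1)$. The pairs $(Z_j,Y_j)$ are independent centered Gaussian vectors, with covariance matrices

$$\Sigma_{0j}=\begin{pmatrix}1+u_j'&u_j'\\u_j'&1+u_j'\end{pmatrix}\quad\text{under }\mathbf P_0,\qquad\Sigma_1=\begin{pmatrix}1&\theta\\\theta&1+\theta^2\end{pmatrix}\quad\text{under }\mathbf P_1.$$

Let $\chi_1,\dots,\chi_{2n}$ be the logarithms of the eigenvalues of all the matrices $\Sigma_1^{-1}\Sigma_{0j}$. They are $O(n^{-1/2})$. If $u_j'=0$, the two logarithms are opposite because $\det\Sigma_1=1$, and their squares equal $\theta^2+O(n^{-2})$. For each of the $O(N)$ other pairs, the sum of the two squares is $2u_j'^2+2(u_j'-\theta)^2+O(n^{-3/2})$.

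Hence $\sum\chi_i^3=o(N/n)$, and

$$\Delta^2:=\frac18\sum\chi_i^2=\frac{n\theta^2}4-\frac12\sum u_k(\theta-u_k)+o\Big(\frac Nn\Big)\le z^2\Big\{1+\Big(b-\frac{1-\varepsilon}2+o(1)\Big)\frac{D_n}n\Big\}.$$

Thus $\Delta\to z$, and for small $\varepsilon$ we have $\Delta^2\le z^2(1-cN/n)$.

The conditional log-likelihood ratio of $\mathbf P_0$ to $\mathbf P_1$ is distributed as

$$\tfrac12\sum\{(e^{\chi_i}-1)\zeta_i^2-\chi_i\}\ \text{ under }\mathbf P_0,\qquad\tfrac12\sum\{(1-e^{-\chi_i})\zeta_i^2-\chi_i\}\ \text{ under }\mathbf P_1.$$

Its means are $\pm2\Delta^2+o(N/n)$ and its variances are $4\Delta^2+o(N/n)$. By Lemma 4 and the Neyman–Pearson lemma, the two conditional error probabilities of any test add up to at least

$$2\Phi(-\Delta)-o(N/n)\ge2p+cN/n.$$

By Lemma 1 the same bound holds unconditionally, with a smaller $c$. By Lemma 2, a test of level $p$ has error at most $p+o(n^{-1})$ under $\mathbf P_0$. Its error under $\mathbf P_1$ therefore exceeds $p$. $\square$
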